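\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{The minmax regret of closed statistical manifolds up to an exponentially small error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complexity of a statistical model can be measured by the smallest worst-case expected excess length of a code for $N$ independent observations. We determine this minmax regret for real-analytic models on closed manifolds up to an error $O(e^{-cN})$. It has a complete expansion in powers of $1/N$, and the truncation before order $k$ is accurate to within $(Ck/N)^k$ for all $k$ and $N$. The form of this bound is optimal. For smooth models the expansion holds to every fixed order. Its first coefficient corrects a formula of Mera, Mateus and Carvalho. As a consequence of the exponential accuracy, a least favorable prior on an analytic model of dimension $n$ has at least $cN^n$ support points. We apply the results to principal component analysis.
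\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odel} selection by description length charges each model for the fact that its parameter is unknown. For $N$ independent observations from a family $\{p_\theta\}_{\theta\in M}$, the smallest charge that can be guaranteed in expectation is
\begin{equation}\label{eq:def}
\cR_N=\inf_q\sup_{\theta\in M}D(p_\theta^N\|q),
\end{equation}
where $D$ is the Kullback--Leibler divergence. As in~\cite{mmc}, we call $\cR_N$ the minmax regret. It is also known as the minimax redundancy, and it equals a channel capacity~\cite{haussler}. For regular families on compact subsets of $\mathbb R^n$ with Fisher metric $g$, Clarke and Barron~\cite{cb} proved that
\begin{equation}\label{eq:cb}
\cR_N=\frac n2\log\frac N{2\pi e}+\log\vol_g(M)+o(1).
\end{equation}

Mera, Mateus and Carvalho~\cite{mmc} proposed to take for $M$ a closed manifold and to describe the $o(1)$ term geometrically. Their Theorem~3 gives for~\eqref{eq:def} the expression
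\begin{equation}\label{eq:mmc}
\frac n2\log\frac N{2\pi}+\log\vol_g(M)-\frac12\log\frac{\det g_{\theta_0}}{\det I(x^N,\theta_0)}-\frac{R(\theta_0)}{6N}+O(N^{-2}),
\end{equation}
where $I$ is the observed information, $R$ is the scalar curvature and $\theta_0$ generates the data. They leave the higher corrections as an open direction. Expression~\eqref{eq:mmc} itself needs to be corrected. It depends on the data while~\eqref{eq:def} does not, its constant differs from that of~\eqref{eq:cb}, and it omits other contributions of order $1/N$. Proposition~\ref{prop:sphere} gives an explicit counterexample.

In this paper we prove that, for a real-analytic model on a closed manifold satisfying an exponential moment condition, and for all small $\beta>0$,
\begin{equation}\label{eq:main}
\cR_N=\frac n2\log\frac N{2\pi e}+\log\vol_g(M)+\sum_{1\le j<\beta N}\frac{a_j}{N^j}+O(e^{-cN}).
\end{equation}
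The coefficients are given by a recursion and satisfy $|a_j|\le(Cj)^j$. This growth does occur, so the series can diverge. The first coefficient is
\begin{equation}\label{eq:kappa}
a_1=\frac1{\vol_g(M)}\int_M\kappa\,dV_g,\qquad \kappa=\frac R2-\frac{\gamma^2}4-\frac{|T|^2}{24}.
\end{equation}
It involves (i) the scalar curvature $R$, (ii) Efron's statistical curvature $\gamma$, and (iii) the Amari--Chentsov tensor $T$. For models that are only smooth, the expansion holds to every fixed order.

The general results on~\eqref{eq:def} that we know of, including the recent accounts~\cite{tb,yc}, have the accuracy of~\eqref{eq:cb}. Complete expansions are known for a different quantity, the normalizer of the maximum likelihood code, for multinomial models~\cite{szp} and exponential families~\cite{dowty}. The first correction for a fixed prior has been studied for marginal likelihoods~\cite{bal} and for predictive risks~\cite{hartigan,aslan,komaki}, and our computation of $\kappa$ is of the same kind. The closest result to~\eqref{eq:main} is due to Fan, Zou, Gao and Wang~\cite{fan}. It concerns one model, the Gaussian mean in an interval, and has error $O(e^{-cN^{1/3}})$. That model has a boundary, so neither result contains the other.

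To obtain~\eqref{eq:main}, we construct a prior whose Bayes code has the same risk at all $\theta$, up to $O(e^{-cN})$. This means solving a nonlinear equation that loses two derivatives with each power of $1/N$. A term-by-term estimate of the solution misses cancellations, and the main work is to recover them. We invert the linearized equation with tools from analytic microlocal analysis, namely Kuranishi's change of variables and the inversion of analytic symbols~\cite{bk,sj}. We then use Newton's method on shrinking complex domains, an idea of Kolmogorov, Arnold and Moser~\cite{moser}.

The exponential accuracy has a consequence for exactly least favorable priors. Their support is $O(1/N)$-dense in $M$, although the data only resolve distances of order $N^{-1/2}$. A closed curve therefore needs at least $cN$ support points. For the Gaussian mean in an interval the number is of order $N^{2/3}$~\cite{am,fan}.

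Section~\ref{sec:geo} expands the risk of a Bayes code and states the bound on the inverse of its linearization. The proofs of these two results are in the appendices. Section~\ref{sec:minmax} derives the minmax regret, Section~\ref{sec:pca} treats principal component analysis (PCA), and Section~\ref{sec:conc} concludes.

\section{The geometry underlying the risk of a Bayes code}\label{sec:geo}

Let $M$ be a closed connected smooth manifold of dimension $n\ge1$. Let $p(x|\theta)>0$ be probability densities with respect to a $\sigma$-finite measure $\nu$, smooth in $\theta\in M$. We assume throughout that the model is identifiable and that the Fisher metric $g_{ij}=E_\theta[s_is_j]$, where $s_i=\partial_i\log p(X|\theta)$, is positive definite. Averages under Jeffreys' prior $dV_g/\vol_g(M)$ are written $\langle\cdot\rangle$. The letters $c,C$ denote positive constants that may depend on the model and change from line to line.

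Fix $\theta_*\in M$, and put $\lambda_x(\theta)=\log(p(x|\theta)/p(x|\theta_*))$ and $\bar p(x)=\max_\theta p(x|\theta)$. We use two regularity conditions.
\begin{itemize}
\item[(S)] $\int\bar p(x)(1+\|\lambda_x\|_{C^j(M)})^q\,d\nu<\infty$ for all $j,q$.
\item[(A)] $M$ is real-analytic, every $\lambda_x$ extends holomorphically to a fixed complex neighborhood $U$ of $M$, and $\int\bar p(x)\exp(c\sup_U|\lambda_x|)\,d\nu<\infty$ for some $c>0$.
\end{itemize}
Condition (A) implies (S). It holds for every positive analytic model on a finite alphabet. It also holds for every closed analytic submanifold of the interior of the natural parameter space of an exponential family, since the sufficient statistic has exponential moments there.

Let $T_{ijk}=E_\theta[s_is_js_k]$. Let $h_{ij}$ be the component of $\partial_i\partial_j\log p(X|\theta)$ orthogonal to $1,s_1,\dots,s_n$ in $L^2(p_\theta)$. Both are tensors, and $\gamma^2=E_\theta|h|_g^2$ is the squared statistical curvature~\cite{efron}. This defines $\kappa$ in~\eqref{eq:kappa}.

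For a prior $w$, let $m_w=\int p_\theta^N\,dw(\theta)$. If $dw\propto e^\phi dV_g$, then
\begin{equation}\label{eq:risk}
D(p_\theta^N\|m_w)=\frac n2\log\frac N{2\pi e}+\log\vol_g(M)+\log\langle e^\phi\rangle-\cF_N(\phi)(\theta),
\end{equation}
where
\[
\cF_N(\phi)(\theta)=\frac n2\log\frac N{2\pi e}+E_\theta\log\int_M\frac{p(X^N|\eta)}{p(X^N|\theta)}e^{\phi(\eta)}dV_g(\eta).
\]
We expand the integral and the expectation in a formal variable $\eps$, which stands for $1/N$.

\emph{The integral.} In a chart, let $f$ have a nondegenerate critical point $\hat\eta$ with critical value $\Lambda(f)$. Put $Q=-f''(\hat\eta)$ and $\Delta_Q=\sum(Q^{-1})_{ij}\partial_i\partial_j$, and let $f_3$ be $f$ minus its quadratic Taylor polynomial at $\hat\eta$. Define
\begin{equation}\label{eq:L}
\sL_fa=(\det Q)^{-1/2}\sum_{k\ge0}\eps^k\sum_{m=0}^{2k}\frac{\Delta_Q^{k+m}(f_3^ma)(\hat\eta)}{2^{k+m}\,m!\,(k+m)!}.
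\end{equation}
For real $f$ with $Q>0$, this is the asymptotic series of $(2\pi\eps)^{-n/2}\int e^{(f-\Lambda(f))/\eps}a\,d\eta$, the integral being taken near $\hat\eta$. Each remainder is uniform when $Q^{-1}$ and finitely many derivatives of $f$ and $a$ are bounded~\cite[Thm.~7.7.5]{horm}.

The series is invariant under changes of variables, with $a$ transforming as a density. Moreover, if $f_\zeta(\eta)=f(\eta)+\zeta\cdot(\eta-\theta)$, then
\begin{equation}\label{eq:shift}
\sL_f\big(e^{\xi\cdot(\eta-\theta)}a\big)=e^{(\Lambda(f_\zeta)-\Lambda(f))/\eps}\,\sL_{f_\zeta}a\quad\text{at }\zeta=\eps\xi,
\end{equation}
where the right side is re-expanded in $\eps$. For real data with $Q>0$, both facts follow from the uniqueness of asymptotic series. After the leading factor is removed, they are at each order rational identities in finitely many Taylor coefficients. Hence they also hold for complex data.

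\emph{The expectation.} We regard $\lambda_X$ as a random element of a Hilbert space $\cH$. Under (S), $\cH$ is a Sobolev space on $M$ of sufficiently high order. Under (A), it is the space of square-integrable holomorphic functions on $U$, which we take to be a relatively compact tube around $M$. Let $P$ be a possibly complex measure of mass one on the sample space, and put $\mu=\int\lambda_x\,dP$ and $Y=\lambda_x-\mu$. Define commuting constant-coefficient operators $\mathsf m_j,\mathsf c_j$ on functions $G$ on $\cH$ by
\[
\mathsf m_jG=\int d^jG(Y,\dots,Y)\,dP,\qquad \mathsf S=1+\sum_{j\ge2}\frac{\eps^j\mathsf m_j}{j!}=\exp\sum_{j\ge2}\eps^j\mathsf c_j.
\]
Thus $\mathsf SG$ is the Taylor series of $\int G(\cdot+\eps Y)\,dP$. Put
\begin{equation}\label{eq:E}
\sE G=(\mathsf S^{1/\eps}G)(\mu)=\sum_{k\ge0}\eps^k\sE_kG,\qquad
\sE_kG=\sum_{m=0}^k\frac1{m!}\sum_{\substack{j_1+\dots+j_m=k+m\\ j_i\ge2}}(\mathsf c_{j_1}\cdots\mathsf c_{j_m}G)(\mu).
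\end{equation}
The operator $\sE_k$ has order at most $2k$. We write $\sE_\theta$ and $\mu_\theta$ when $P=P_\theta=p(\cdot|\theta)\nu$. For $\ell_N=N^{-1}\sum_i\lambda_{X_i}$ and polynomial $G$, independence gives $E_\theta G(\ell_N)=\sE_\theta G|_{\eps=1/N}$ exactly.

We have $\mu_\theta(\eta)=\mu_\theta(\theta)-D(p_\theta\|p_\eta)$. By identifiability and compactness, every real $\ell$ in a ball of fixed small radius about $\mu_\theta$ has a unique maximum $\hat\eta(\ell)$, with $d(\hat\eta,\theta)\le C\|\ell-\mu_\theta\|$ and
\begin{equation}\label{eq:max}
\ell(\eta)\le\Lambda(\ell)-c\,d(\eta,\hat\eta)^2\qquad(\eta\in M).
\end{equation}
With $v=\sqrt{\det g}$, and with $\sE_\theta$ acting in the variable $\ell$, the formal counterpart of $\cF_N$ is
\begin{equation}\label{eq:F}
F(\phi)(\theta)=\frac{\sE_\theta\Lambda-\Lambda(\mu_\theta)}\eps-\frac n2+\sE_\theta\log\sL_\ell(e^\phi v)=\sum_{k\ge0}\eps^kF_k(\phi)(\theta).
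\end{equation}
Since $\sE_1\Lambda=\frac12E_\theta|s|_g^2=n/2$, we have $F_0(\phi)=\phi$. Each $F_k(\phi)$ is a polynomial in the derivatives of $\phi$ of order at most $2k$, with smooth coefficients. The linearization of $F$ and its formal inverse are series of differential operators:
\begin{equation}\label{eq:K}
K_\phi u=\sE_\theta\frac{\sL_\ell(ue^\phi v)}{\sL_\ell(e^\phi v)}=\sum_{k\ge0}\eps^kK_{\phi,k}u,\qquad K_\phi^{-1}=\sum_{k\ge0}\eps^kA_{\phi,k},\qquad K_{\phi,0}=A_{\phi,0}=1.
\end{equation}

\emph{Analytic estimates.} Assume (A) and fix a Hermitian metric on $U$. Let $M_s$ be the set of points at distance less than $s$ from $M$, and let $\|\cdot\|_s$ be the supremum norm of holomorphic functions on $M_s$. We work in finitely many holomorphic charts and fix a small $s_0\in(0,1)$. For $\theta\in M_{2s_0}$, Cauchy's inequality gives $|p(x|\theta)|\le\bar p(x)\exp(Cs_0\sup_U|\lambda_x|)$. So $P=P_\theta$ is a complex measure of mass one with
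\begin{equation}\label{eq:mom}
\int e^{c\|\lambda_x\|}\,d|P|\le C.
\end{equation}
By analytic continuation, $\mu_\theta$ has a critical point at $\theta$ with Hessian $-g(\theta)$. By the implicit function theorem, $\hat\eta$ and $\Lambda$ are holomorphic and bounded on a ball of fixed radius about $\mu_\theta$. Therefore~\eqref{eq:F} and~\eqref{eq:K} extend holomorphically to $M_{s_0}$.

Call a series $\sum b_k\eps^k$ \emph{$r$-controlled} if $|b_k|\le C^{k+1}k!\,r^{-2k}$, with $C$ independent of $r\in(0,1]$ and of all other variables. There are $2^{k-1}$ ways to write $k=k_1+\dots+k_m$ with $k_i\ge1$, and $\prod k_i!\le k!$. Hence products of $r$-controlled series are $r$-controlled. So are reciprocals and logarithms, when the constant term is bounded away from zero.

\begin{lemma}\label{lem:coef}
Assume (A).
\begin{itemize}
\item[(i)] Let $f$ be holomorphic and uniformly bounded on a ball of fixed radius about $\hat\eta$, with $Q^{-1}$ bounded. If $a$ is holomorphic and uniformly bounded on the ball of radius $cr$, then $\sL_fa$ is $r$-controlled.
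\item[(ii)] Let $P$ satisfy~\eqref{eq:mom}, and let $G$ be holomorphic with $|G|\le1$ on the ball of radius $cr$ about $\mu$. Then $|\sE_kG|\le C^kk!\,r^{-2k}$. The same bound holds for every Taylor polynomial of $G$ at $\mu$.
\item[(iii)] If $0<r<s\le s_0$ and $\|\phi\|_s\le1$, then $\|F_k(\phi)\|_{s-r}\le(Ck/r^2)^k$ for $k\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On the ball of radius $cr$ we have $|f_3|\le Cr^2$, and Cauchy's inequality gives $|\Delta_Q^jb(\hat\eta)|\le C^j(j!)^2r^{-2j}\sup|b|$. So the $(k,m)$ term in~\eqref{eq:L} is at most $C^{k+m+1}r^{-2k}(k+m)!/m!$. Now use $(k+m)!/m!\le2^{k+m}k!$ and $m\le2k$.

(ii) By~\eqref{eq:mom}, $\int\|Y\|^jd|P|\le C^jj!$. Expanding the logarithm that defines the $\mathsf c_j$ gives
\[
|\mathsf c_{j_1}\cdots\mathsf c_{j_m}G(\mu)|\le C^{k+m}\|d^{k+m}G(\mu)\|\le(C/r)^{k+m}(k+m)!.
\]
The inner sum in~\eqref{eq:E} has at most $2^{k+m}$ terms, and $m\le k$, so we conclude as in (i). Passing to a Taylor polynomial only deletes terms.

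(iii) Let $\theta\in M_{s-r}$. For $\|\ell-\mu_\theta\|<cr$, part (i) shows that $\log\sL_\ell(e^\phi v)$ is $r$-controlled, with constant term $\phi(\hat\eta)-\frac12\log\det(g(\hat\eta)^{-1}Q)$. Apply (ii) to its coefficients, and to $\Lambda$ on a ball of fixed radius.
\end{proof}

We shall often use the following consequence of Cauchy's inequality.
\begin{itemize}
\item[(T)] Let $H$ be holomorphic and bounded by $B$ for $|\eps|\le c/k$, and let $k\le cN/2$. At $\eps=1/N$, $H$ differs from its Taylor polynomial of degree $k-1$ by at most $2B(k/cN)^k$.
\end{itemize}

The next theorem relates the formal series to the actual risk.

\begin{theorem}[Expansion of the risk]\label{th:risk}
(a) Assume (S). For every $k\ge1$,
\begin{equation}\label{eq:Fexp}
\cF_N(\phi)=\sum_{j<k}N^{-j}F_j(\phi)+O(N^{-k}),
\end{equation}
uniformly on $M$ and for real $\phi$ in bounded subsets of $C^\infty(M)$. Moreover,
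\[
F_1(\phi)=\Delta_g\phi+\tfrac12|\nabla\phi|_g^2-\kappa.
\]
(b) Assume (A) and fix $s\in(0,s_0]$. There are $C,\beta_0>0$ such that, if $\phi$ is real on $M$, $\|\phi\|_s\le1$ and $1\le k\le\beta_0N$, then the remainder in~\eqref{eq:Fexp} is at most $(Ck/N)^k$. Under the same conditions, the posterior mean $\hat\phi(X^N)$ of $\phi$ for Jeffreys' prior satisfies
\[
\Big|E_\theta\hat\phi-\sum_{j<k}N^{-j}K_{0,j}\phi(\theta)\Big|\le(Ck/N)^k.
\]
\end{theorem}

The key estimate is that the inverse of the linearization obeys the same bound as $F$.

\begin{theorem}[Inverse of the linearization]\label{th:inv}
Assume (A). There is $C$ such that, for $0<r<s\le s_0$, $\|\phi\|_s\le1$ and $k\ge1$,
\[
\|A_{\phi,k}u\|_{s-r}\le(Ck/r^2)^k\|u\|_s.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:risk} and~\ref{app:inv}. Theorem~\ref{th:inv} does not follow by bounding the Neumann series of $K_\phi$ termwise. That series contains $(-\eps\Delta_g)^k$, and $\Delta_g^ku$ can be as large as $(2k)!$ for analytic $u$.

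\section{The minmax regret for closed statistical manifolds}\label{sec:minmax}

By~\eqref{eq:risk}, the risk is constant in $\theta$ if $\cF_N(\phi)=0$. Since $F_0(\phi)=\phi$, the formal equation $F(\Phi)=0$ has a unique solution $\Phi=\sum_{j\ge1}\phi_j\eps^j$. Writing $\Phi^{<k}=\sum_{j<k}\phi_j\eps^j$ and $[\eps^k]$ for the coefficient of $\eps^k$, it is given by
\begin{equation}\label{eq:rec}
\phi_k=-[\eps^k]\sum_{j=1}^k\eps^jF_j(\Phi^{<k}).
\end{equation}
The $\phi_k$ are real smooth functions, and $\phi_1=\kappa$. Define numbers $a_j$, priors $w_{N,k}$ and truncations $\cR_{N,k}$ by
\begin{gather*}
\sum_{j\ge1}a_j\eps^j=\log\langle e^\Phi\rangle,\qquad dw_{N,k}\propto\exp\big(\Phi^{<k}(1/N)\big)\,dV_g,\\
\cR_{N,k}=\frac n2\log\frac N{2\pi e}+\log\vol_g(M)+\sum_{1\le j<k}\frac{a_j}{N^j}.
\end{gather*}
In particular $a_1=\langle\kappa\rangle$. We need two lemmas, of which the first is classical.

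\begin{lemma}\label{lem:sandwich}
For every prior $w$, $\ \inf_\theta D(p_\theta^N\|m_w)\le\cR_N\le\sup_\theta D(p_\theta^N\|m_w)$.
\end{lemma}

\begin{proof}
For the upper bound take $q=m_w$. The lower bound follows from
\begin{equation}\label{eq:comp}
\int D(p_\theta^N\|q)\,dw=\int D(p_\theta^N\|m_w)\,dw+D(m_w\|q),
\end{equation}
which holds for every $q$.
\end{proof}

\begin{lemma}\label{lem:newton}
Under (A), $\|\phi_j\|_{s_0/2}\le(Cj)^j$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Let $\Psi=\Phi^{<k}$. Since $\Phi-\Psi=O(\eps^k)$, Taylor's formula gives $0=F(\Psi)+K_\Psi(\Phi-\Psi)+O(\eps^{2k})$. Consequently
\begin{equation}\label{eq:newton}
\phi_j=-[\eps^j]H_k\quad(k\le j<2k),\qquad H_k(\eps)=\Big(\sum_{l<2k}\eps^lA_{\Psi(\eps),l}\Big)\sum_{l<2k}\eps^lF_l(\Psi(\eps)).
\end{equation}
Let $C_0$ be a constant valid in both Lemma~\ref{lem:coef}(iii) and Theorem~\ref{th:inv}. Fix an integer $I\ge1$. For $0\le i<I$ set
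\[
\rho_0=\frac{s_0^2}{400C_02^I},\qquad \rho_{i+1}=\rho_ie^{-3\cdot2^{-i/2}},\qquad r_i=2\sqrt{C_02^i\rho_0},\qquad s_{i+1}=s_i-2r_i.
\]
Summing geometric series gives $\rho_i\ge e^{-11}\rho_0$ and $s_i\ge s_0/2$ for $i\le I$. We show by induction on $i<I$ that
\begin{equation}\label{eq:ind}
\|\phi_j\|_{s_{i+1}}\le4\rho_i^{-j}\qquad(2^i\le j<2^{i+1}).
\end{equation}
Take $k=2^i$ and $|\eps|\le\rho_i$. The earlier cases of~\eqref{eq:ind} give
\[
\|\Psi(\eps)\|_{s_i}\le\sum_{l<i}4\cdot2^l(\rho_{l+1}/\rho_l)^{2^l}\le4\sum_{l\ge0}2^le^{-3\cdot2^{l/2}}<1.
\]
For $l<2k$ we have $C_0l\rho_i/r_i^2\le1/2$. So the second sum in $H_k$ has norm at most $2$ on $M_{s_i-r_i}$, and the first has operator norm at most $2$ from $M_{s_i-r_i}$ to $M_{s_{i+1}}$. Thus $\|H_k(\eps)\|_{s_{i+1}}\le4$. Since $H_k$ is a polynomial in $\eps$, Cauchy's inequality and~\eqref{eq:newton} give~\eqref{eq:ind}.

Given $j$, choose $I$ with $2^{I-1}\le j<2^I$. Then $\rho_{I-1}^{-1}\le Cj$, and the lemma follows.
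\end{proof}

\begin{theorem}[Minmax regret]\label{th:main}
Let $\{p(\cdot|\theta)\}_{\theta\in M}$ be an identifiable model with positive definite Fisher metric on a closed manifold $M$.

(a) Under (S), for every $k\ge1$, both $\cR_N$ and $D(p_\theta^N\|m_{w_{N,k}})$ equal $\cR_{N,k}+O(N^{-k})$, uniformly in $\theta$.

(b) Under (A), there is $C$ such that
\begin{equation}\label{eq:gevrey}
|a_k|\le(Ck)^k,\qquad|\cR_N-\cR_{N,k}|\le\Big(\frac{Ck}N\Big)^k\qquad\text{for all }N,k\ge1.
\end{equation}
For every sufficiently small $\beta>0$ there is $c>0$ such that, with $k=\lceil\beta N\rceil$ and $w_N=w_{N,k}$,
\[
\cR_N=\cR_{N,k}+O(e^{-cN}),\qquad\sup_{\theta\in M}\big|D(p_\theta^N\|m_{w_N})-\cR_N\big|=O(e^{-cN}).
\]
\end{theorem}

\begin{proof}
Put $\phi=\Phi^{<k}(1/N)$ and consider
\[
H(\eps)=\sum_{j<k}\eps^jF_j(\Phi^{<k}(\eps)),\qquad Z(\eps)=\log\big\langle e^{\Phi^{<k}(\eps)}\big\rangle.
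\]
By construction, $H=O(\eps^k)$ and $Z=\sum_{j<k}a_j\eps^j+O(\eps^k)$. For fixed $k$, Theorem~\ref{th:risk}(a) gives $\cF_N(\phi)=O(N^{-k})$. Part (a) follows from~\eqref{eq:risk} and Lemma~\ref{lem:sandwich}.

Assume (A). By Lemma~\ref{lem:newton}, $\|\Phi^{<k}(\eps)\|_{s_0/2}\le1/2$ on a disc $|\eps|\le c/k$, with $c$ independent of $k$. So $Z$ is holomorphic and uniformly bounded on this disc, and Cauchy's inequality gives $|a_{k-1}|\le C(k/c)^{k-1}$. This is the first bound in~\eqref{eq:gevrey}. After decreasing $c$, Lemma~\ref{lem:coef}(iii) gives $\sup_M|H|\le2$ on the disc. Apply (T) to $H$ and $Z$, and Theorem~\ref{th:risk}(b) to $\phi$. For a small constant $\beta_1$ we obtain
\begin{equation}\label{eq:equalizer}
\sup_\theta\big|D(p_\theta^N\|m_{w_{N,k}})-\cR_{N,k}\big|\le(Ck/N)^k\qquad(1\le k\le\beta_1N).
\end{equation}
Lemma~\ref{lem:sandwich} gives the second bound in~\eqref{eq:gevrey} in this range. In particular $\cR_N-\cR_{N,1}$ is bounded in $N$. For $k>\beta_1N$ it follows that $|\cR_N-\cR_{N,k}|\le C+\sum_{1\le j<k}(Cj/N)^j\le(C'k/N)^k$. Finally, take $\beta<\min\{\beta_1,1/(eC)\}$ in~\eqref{eq:equalizer} to get the last assertion.
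\end{proof}

For a surface, \eqref{eq:kappa} and the Gauss--Bonnet theorem give $a_1\le2\pi\chi(M)/\vol_g(M)$. On the round sphere all the coefficients can be computed directly.

\begin{proposition}[Sharpness]\label{prop:sphere}
For $X\sim\mathcal N(\theta,I_3)$ with $\theta$ on the unit sphere, $a_k=(2k-3)!!/(2k)$ for all $k\ge1$, where $(-1)!!=1$.
\end{proposition}

\begin{proof}
By symmetry the uniform prior has constant risk. With $t=|\bar X|$, Lemma~\ref{lem:sandwich} gives
\[
\cR_N=N-E\log\frac{\sinh Nt}{Nt}.
\]
The density of $t$ is $t\sqrt{N/2\pi}\,(e^{-N(t-1)^2/2}-e^{-N(t+1)^2/2})$. So, with $\xi\sim\mathcal N(0,1/N)$ and up to exponentially small terms,
\[
\cR_N=N-NE(1+\xi)^2+\log2N+E\big[(1+\xi)\log(1+\xi);\,|\xi|\le\tfrac12\big].
\]
The first three terms sum to $\log(2N/e)=\cR_{N,1}$. In the last one, the Taylor coefficient of $\xi^{2k}$ is $1/(2k(2k-1))$, and $E\xi^{2k}=(2k-1)!!\,N^{-k}$.
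\end{proof}

Here $a_k\ge(ck)^k$. At least one of any two consecutive truncations therefore has error at least $\frac12(ck/N)^k\ge\frac12e^{-CN}$, so~\eqref{eq:gevrey} is optimal apart from the value of $C$. In this model $R=\gamma^2=2$ and $T=0$, so~\eqref{eq:kappa} gives $a_1=1/2$, in agreement with the proposition. The coefficient $-R/6$ in~\eqref{eq:mmc} is $-1/3$.

A prior $w^*$ is \emph{least favorable} for $N$ observations if $\int D(p_\theta^N\|m_{w^*})\,dw^*=\cR_N$. Such priors are often discrete, yet they are very close to the smooth prior $w_N$ in a weak sense.

\begin{corollary}\label{cor:lf}
Assume (A), let $N$ be large, and let $w^*$ be least favorable.

(a) For every bounded holomorphic $f$ on $M_{s_0}$ that is real on $M$,
\[
\Big|\int f\,dw^*-\int f\,dw_N\Big|\le Ce^{-cN}\|f\|_{s_0}.
\]

(b) The support of $w^*$ meets every ball of radius $C/N$. In particular it has at least $cN^n$ points.
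\end{corollary}

\begin{proof}
(a) By~\eqref{eq:comp} and Theorem~\ref{th:main}, $D(m_{w^*}\|m_{w_N})=O(e^{-cN})$. By Pinsker's inequality the two mixtures are exponentially close in total variation. Let $\|f\|_{s_0}\le1/2$ and $u=\sum_{j<k}N^{-j}A_{0,j}f$, with $k$ a small multiple of $N$. Theorem~\ref{th:inv} gives $\|u\|_{s_0/2}\le1$, so the posterior mean $\hat u$ is bounded by $1$.

Consider the product of the truncations of $K_0$ and $K_0^{-1}$ before order $k$, applied to $f$. It equals $f+O(\eps^k)$. By Lemma~\ref{lem:coef}(i),(ii) and Theorem~\ref{th:inv}, it is bounded on $M$ for $|\eps|\le c/k$. So (T) and Theorem~\ref{th:risk}(b) give $E_\theta\hat u=f(\theta)+O(e^{-cN})$, uniformly in $\theta$. Integrating $\hat u$ against the two mixtures proves (a).

(b) We use a band-limited test function, as in~\cite[Lemma~3.1]{fan}. Embed $M$ analytically in a Euclidean space by a map $\iota$~\cite{morrey}. We may assume that $s_0$ is so small that $\iota$ extends boundedly to $M_{s_0}$. The function
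\[
b(t)=(L-t)\big(\sin\sqrt t/\sqrt t\big)^{2n+2}
\]
is entire, satisfies $|b(t)|\le Ce^{C\sqrt{|t|}}$, and is $O((1+t)^{-n})$ for $t\ge0$. Fix $L$ so large that $\int_{\mathbb R^n}b(|z|^2)\,dz>0$. Given $\theta_0\in M$ and $\alpha>0$, put
\[
f(\theta)=b\Big(\alpha^2N^2\sum_i\big(\iota_i(\theta)-\iota_i(\theta_0)\big)^2\Big).
\]
Then $\|f\|_{s_0}\le Ce^{C\alpha N}$, so for small fixed $\alpha$ the bound in (a) is exponentially small. The density of $w_N$ with respect to Jeffreys' prior tends uniformly to $1$. By rescaling and dominated convergence, $N^n\int f\,dw_N\ge c>0$ for large $N$, uniformly in $\theta_0$. Hence $\int f\,dw^*>0$. Since $f\le0$ at distance greater than $C/N$ from $\theta_0$, the claim follows.
\end{proof}

\begin{remark}
For $n=1$ the order $N$ is attained. Take $p_j(\theta)=\frac13+\frac16\cos(\theta-2\pi j/3)$, $j=1,2,3$, on the circle. By the Kuhn--Tucker conditions for capacity, $H(\theta)=D(p_\theta^N\|m_{w^*})-\cR_N$ vanishes on the support of $w^*$. This function is $N\sum p_j\log p_j$ plus a trigonometric polynomial of degree at most $N$. Also
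\[
(\partial^3+\partial)(p_j\log p_j)=3p_j'p_j''/p_j-(p_j')^3/p_j^2.
\]
So $(H'''+H')\prod p_j^2$ is a trigonometric polynomial of degree at most $N+6$. It does not vanish at the complex zeros of $p_1$, so it has at most $2N+12$ zeros on the circle. On an arc of length $2\pi/3$ centered at $\theta_1$, we have $H'''+H'=y^{-1}(y^2(H'/y)')'$ with $y=\cos(\theta-\theta_1)>0$. Applying Rolle's theorem three times on each of three such arcs shows that $w^*$ has at most $2N+21$ support points.
\end{remark}

\section{Application to PCA}\label{sec:pca}

In~\cite{mmc} the principal subspace is held fixed and the covariance inside it is encoded. We compute the cost of encoding the subspace itself, which ranges over a closed manifold. Fix $1\le m<d$ and $\varrho>1$, and consider
\[
X\sim\mathcal N\big(0,I_d+(\varrho-1)\Pi\big),
\]
where $\Pi$ is an orthogonal projection of rank $m$. The parameter space is the Grassmannian, of dimension $n=m(d-m)$, and (A) holds.

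Put $b=1-1/\varrho$, so that $\log p(x|\Pi)=\frac b2x^t\Pi x$ up to terms that do not depend on $\Pi$. In exponential coordinates $V\in\mathbb R^{(d-m)\times m}$ about $\Pi_0=I_m\oplus0$,
\[
\Pi=\begin{pmatrix}I_m-V^tV&V^t\\V&VV^t\end{pmatrix}+O(|V|^3).
\]
Write $X=(\sqrt\varrho\,y,z)$, with $y,z$ standard Gaussian under $\Pi_0$. The score in the direction $V$ is $b\sqrt\varrho\,z^tVy$, so $g=b^2\varrho\,\tr(V^tV)$. The standard metric $\tr(V^tV)$ has scalar curvature $n(d-2)$ and volume
\[
\Omega_{m,d}=\pi^{n/2}\prod_{j=1}^m\frac{\Gamma(j/2)}{\Gamma((d-m+j)/2)}.
\]
The second derivative of $\log p$ in the direction $V$ is $b(|V^tz|^2-\varrho|Vy|^2)$. It is even in $z$ while the scores are odd. Hence $T=0$ and
\[
h=b\big[(zz^t-I_{d-m})\otimes I_m-\varrho\,I_{d-m}\otimes(yy^t-I_m)\big].
\]
Using $E\tr(yy^t-I_m)^2=m(m+1)$ and the analogous formula for $z$, we find
\[
R=\frac{n(d-2)\varrho}{(\varrho-1)^2},\qquad\gamma^2=\frac{n\,[\,d-m+1+(m+1)\varrho^2\,]}{(\varrho-1)^2}.
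\]
Theorem~\ref{th:main} now gives
\begin{align*}
\cR_N={}&\frac n2\log\frac{N(\varrho-1)^2}{2\pi e\varrho}+\log\Omega_{m,d}+\frac{n\,[\,2(d-2)\varrho-(m+1)\varrho^2-(d-m+1)\,]}{4(\varrho-1)^2N}\\
&+\sum_{2\le j<\beta N}\frac{a_j}{N^j}+O(e^{-cN}).
\end{align*}
This is the minmax cost of retaining $m$ components. As $\varrho\to\infty$ the scalar curvature tends to zero, whereas $a_1\to-n(m+1)/4$. For strong signals the first correction therefore comes from the statistical curvature.

\section{Conclusions and outlook}\label{sec:conc}

We obtained the minmax regret of a closed statistical manifold to all orders in the smooth case, and up to an exponentially small error in the analytic case. A recursively corrected Jeffreys prior attains it with the same accuracy.

The constants depend on the model, and we have not tracked their growth with the dimension. The method also requires the absence of a boundary. It would be interesting to combine it with the boundary layer found in~\cite{fan}, and to identify the best exponent $c$ in~\eqref{eq:main} geometrically.

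\appendices
\section{Proof of Theorem~\ref{th:risk}}\label{app:risk}

Fix $\theta\in M$. All estimates are uniform in $\theta$. Put $\bar Y=\ell_N-\mu_\theta=N^{-1}\sum_iY_i$ and
\[
\Gamma_N(\ell)=\log\Big[\Big(\frac N{2\pi}\Big)^{n/2}\int_Me^{N\ell+\phi}dV_g\Big].
\]
Then $\cF_N(\phi)(\theta)=E_\theta\Gamma_N(\ell_N)-N\Lambda(\mu_\theta)-n/2$. Write $\log\sL_\ell(e^\phi v)=\sum_j\eps^jG_j(\ell)$, and let $\mathcal P$ be the Taylor polynomial of degree $2k+1$ at $\mu_\theta$ of
\[
\Gamma_{N,k}=N\Lambda+\sum_{j<k}N^{-j}G_j.
\]
By~\eqref{eq:E}, $E_\theta\mathcal P(\ell_N)-N\Lambda(\mu_\theta)-n/2$ is a polynomial in $1/N$ of degree less than $3k$. Since $\sE_j$ has order at most $2j$, its first $k$ coefficients are $F_0(\phi)(\theta),\dots,F_{k-1}(\phi)(\theta)$.

\subsection{The smooth case}

Expand $\|\sum_iY_i\|^{2q}$ into products of inner products. A term in which some index occurs exactly once has mean zero. Hence $E\|\bar Y\|^{2q}=O(N^{-q})$.

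If the Sobolev order is large enough, the implicit function theorem shows that $\Lambda,G_0,\dots,G_{k-1}$ have bounded derivatives up to order $2k+2$ on a ball $\|\ell-\mu_\theta\|\le\delta$. On this ball, \eqref{eq:max} and Laplace's method give $\Gamma_N=\Gamma_{N,k}+O(N^{-k})$. For all real $\ell$ we have $|\Gamma_N(\ell)|\le CN(1+\|\ell-\mu_\theta\|)$. Therefore, both on and off the ball,
\[
|\Gamma_N(\ell_N)-\mathcal P(\ell_N)|\le C_k\big(N^{-k}+N\|\bar Y\|^{2k+2}\big).
\]
Taking expectations proves~\eqref{eq:Fexp}.

\subsection{The analytic case}

We repeat the argument, keeping track of $k\le\beta_0N$. Since $E\|Y\|^j\le C^jj!$, the same expansion gives, for $0<Ct\le1/2$,
\[
E\Big\|\sum_iY_i\Big\|^{2q}\le(2q)!\,t^{-2q}\Big(1+\sum_{j\ge2}(Ct)^j\Big)^N\le(2q)!\,t^{-2q}e^{2NC^2t^2}.
\]
The choice $Ct=\frac12\sqrt{q/N}$ yields
\begin{equation}\label{eq:ybar}
E\|\bar Y\|^{2q}\le(Cq/N)^q\qquad(q\le N).
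\end{equation}

Let $\ell$ be real with $\|\ell-\mu_\theta\|\le\delta$. The holomorphic Morse lemma gives coordinates $z$, real on $M$ and defined on a ball of fixed radius $2c$, in which $\ell=\Lambda(\ell)-z\cdot z/2$. Take the density of $e^\phi dV_g$ in these coordinates for real $|z|\le c$, and extend it by zero. By Cauchy's inequality, it differs from its Taylor polynomial of degree $2k-1$ by at most $C^k|z|^{2k}$ on all of $\mathbb R^n$. The Gaussian mean of this error is at most $(Ck/N)^k$. By~\eqref{eq:max}, the rest of $M$ contributes at most $CN^{n/2}e^{-cN}\le(C'k/N)^k$.

Thus $e^{\Gamma_N-N\Lambda}$ is within $(Ck/N)^k$ of the truncation of $\sL_\ell(e^\phi v)$ before order $k$. By Lemma~\ref{lem:coef}(i), this truncation divided by its constant term stays within $1/2$ of $1$ for $|\eps|\le c/k$. Applying (T) to its logarithm gives $|\Gamma_N-\Gamma_{N,k}|\le(Ck/N)^k$.

For small $\delta$ and $\beta_0$, $\Gamma_{N,k}$ is holomorphic and bounded by $CN$ on the ball of radius $2\delta$. Its homogeneous Taylor term of degree $j$ is then at most $CN(\|\ell-\mu_\theta\|/2\delta)^j$. So, on and off the ball of radius $\delta$,
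\[
|\Gamma_N(\ell_N)-\mathcal P(\ell_N)|\le(Ck/N)^k+CN(\|\bar Y\|/\delta)^{2k+2}.
\]
By~\eqref{eq:ybar}, the expectation of the right side is at most $(C'k/N)^k$. By Lemma~\ref{lem:coef}(ii), the coefficient of $N^{-j}$ in $E_\theta\mathcal P(\ell_N)$ is at most $C^{j+1}j!$. The terms with $k\le j<3k$ therefore also sum to at most $(C'k/N)^k$. This proves the first assertion of (b).

For the second assertion, replace $\Gamma_N$ by the quotient of integrals that defines $\hat\phi$, which is bounded by $1$. Replace $\Gamma_{N,k}$ by the truncation of $\sL_\ell(\phi v)/\sL_\ell(v)$. The same argument applies, with (T) used on the quotient of the two truncated series.

\subsection{The first coefficient}

Choose scores $s_i$ that are orthonormal at $\theta$, and use the coordinates
\[
u_i(\eta)=E_\theta\big[s_i\log(p(X|\eta)/p(X|\theta))\big].
\]
Write the log-likelihood ratio as $Y(u)-D(u)$, with $Y(u)$ centered. Since $E[s_iY(u)]=u_i$, we have $Y(u)=s\cdot u+\frac12h(u,u)+\cdots$, and all coefficients after the first are uncorrelated with $s$. Repeated indices are summed below. Put $\tau_k=T_{iik}$, let $c_{ijkl}$ be the fourth cumulant of $s$, and set
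\[
\alpha_0=c_{iijj},\qquad\alpha_1=E[h_{ii}s_js_j],\qquad\alpha_2=E[h_{ij}s_is_j],\qquad\alpha_3=E[h_{ii}h_{jj}].
\]
The cumulant expansion of $D(u)=\log Ee^{Y(u)}$ is $\frac12|u|^2+\frac16T(u,u,u)+D_4(u)+\cdots$, where
\[
D_4(u)=\tfrac1{24}c(u,u,u,u)+\tfrac14E[h(u,u)(s\cdot u)^2]+\tfrac18E[h(u,u)^2].
\]

Let $Z,H,J$ be the first three derivatives of $\sqrt N\,\bar Y$ at $u=0$. Let $\omega',\omega''$ be the derivatives of $\omega=\phi+\log v$ there. By uniqueness of asymptotic series, the initial terms of $\mathcal P(\ell_N)-N\ell_N(\theta)$ can be found by holding $\sqrt N\,\bar Y$ fixed and substituting $u=\sqrt\eps\,z$ in the integral. They are
\[
\phi(\theta)+\tfrac12|Z|^2+\sqrt\eps\,E_zP_1+\eps\big(E_zP_2+\tfrac12\operatorname{Var}_zP_1\big),\qquad z\sim\mathcal N(Z,I_n),
\]
where
\[
P_1=\tfrac12H(z,z)-\tfrac16T(z,z,z)+\omega'\cdot z,\qquad P_2=\tfrac16J(z,z,z)-D_4(z)+\tfrac12\omega''(z,z).
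\]
The remaining terms have expectation $O(\eps^{3/2})$. The Hermite expansion of $P_1$ gives
\[
\operatorname{Var}_zP_1=\big|HZ-\tfrac12T(Z,Z,\cdot)-\tfrac12\tau+\omega'\big|^2+\tfrac12|H-T(Z,\cdot,\cdot)|^2+\tfrac16|T|^2.
\]
The moments of $(Z,H,J)$ converge to those of a Gaussian vector in which $Z$ is independent of $(H,J)$. Hence
\begin{align*}
EE_zP_1&=\sqrt\eps\,\big(\tfrac12\alpha_2-\tfrac16|T|^2\big),\\
EE_zP_2&=-\tfrac12\alpha_0-\alpha_1-2\alpha_2-\tfrac12\alpha_3-\gamma^2+\tr\omega''+o(1),\\
E\operatorname{Var}_zP_1&=\tfrac32\gamma^2+\tfrac76|T|^2+|\omega'-\tau|^2+o(1),
\end{align*}
where the first line uses the exact third moments. It follows that
\begin{equation}\label{eq:F1}
F_1(\phi)=-\tfrac12\alpha_0-\alpha_1-\tfrac32\alpha_2-\tfrac12\alpha_3-\tfrac14\gamma^2+\tfrac5{12}|T|^2+\tfrac12|\omega'-\tau|^2+\tr\omega''.
\end{equation}

Expanding $g_{ij}(u)=\operatorname{Cov}_u(\partial_iY,\partial_jY)$ in cumulants gives
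\[
g_{ij}=\delta_{ij}+T_{ijk}u_k+\Big(E\big[h_{ik}h_{jl}+h_{ik}s_js_l+h_{jk}s_is_l+\tfrac12h_{kl}s_is_j\big]+\tfrac12c_{ijkl}\Big)u_ku_l+O(|u|^3).
\]
At $u=0$ the Christoffel symbols are $T_{ijk}/2$. Thus $\Delta_g\phi=\tr\phi''-\frac12\tau\cdot\phi'$, and
\begin{gather*}
(\log v)'=\tfrac12\tau,\qquad\tr(\log v)''=\gamma^2+2\alpha_2+\tfrac12\alpha_1+\tfrac12\alpha_0-\tfrac12|T|^2,\\
R=\partial_i\partial_jg_{ij}-\partial_j\partial_jg_{ii}+\tfrac14(|T|^2-|\tau|^2)=\alpha_1-\alpha_2+\alpha_3-\gamma^2+\tfrac14(|T|^2-|\tau|^2).
\end{gather*}
Substituting in~\eqref{eq:F1} gives $F_1(\phi)=\Delta_g\phi+\frac12|\nabla\phi|^2-\frac12R+\frac14\gamma^2+\frac1{24}|T|^2$. \qed

\section{Proof of Theorem~\ref{th:inv}}\label{app:inv}

Fix $\theta_0\in M_{s-r}$ and a chart around it, and write $K=K_\phi$. No constant below depends on $\theta_0$, $r$, $s$ or $\phi$. We first show that the symbol of $K$ is an exponential times a controlled series. We then cancel the exponential and invert what remains.

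\subsection{Exponential tilting}

For small $t\in\cH^*$, put
\[
\psi(t)=\log\int e^{t(\lambda_x)}dP_\theta,\qquad dP^t=e^{t(\lambda_x)-\psi(t)}dP_\theta.
\]
The measure $P^t$ has mass one and satisfies~\eqref{eq:mom} uniformly. Let $\mu^t$, $\mathsf S^t$ and $\sE^t$ be the associated objects. If $t$ is a power series in $\eps$ without constant term, then
\begin{equation}\label{eq:tilt}
\sE_\theta\big[e^{t(\ell)/\eps}G\big]=e^{\psi(t)/\eps}\,\sE^tG
\end{equation}
as formal series. Indeed,
\[
e^{-t(\cdot)/\eps}\,\mathsf S\big(e^{t(\cdot)/\eps}G\big)=\int e^{t(Y)}G(\cdot+\eps Y)\,dP_\theta=e^{\psi(t)-t(\mu_\theta)}(\mathsf S^tG)\big(\cdot+\eps(\mu^t-\mu_\theta)\big).
\]
The operator on the right is a product of a scalar, $\mathsf S^t$ and a translation. These commute, and each is $1+O(\eps^2)$. Raising them to the power $1/\eps$ and evaluating at $\mu_\theta$ gives~\eqref{eq:tilt}.

\subsection{The symbol}

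\begin{lemma}\label{lem:symbol}
There are a function $S(\theta,\zeta)$ and an $r$-controlled series $a(\theta,\zeta)=\sum_k\eps^ka^{(k)}(\theta,\zeta)$, holomorphic for $|\theta-\theta_0|,|\zeta|<cr$, such that $|S|\le C|\zeta|^2$ and
\[
K\big(e^{\xi\cdot(\cdot-\theta)}\big)(\theta)=e^{S(\theta,\eps\xi)/\eps}\,a(\theta,\eps\xi).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:K} and~\eqref{eq:shift}, the left side equals $\sE_\theta[e^{W/\eps}b]$ at $\zeta=\eps\xi$, where
\[
W(\ell,\zeta)=\Lambda(\ell_\zeta)-\Lambda(\ell),\qquad b=\frac{\sL_{\ell_\zeta}(e^\phi v)}{\sL_\ell(e^\phi v)}=\sum_j\eps^jb_j(\ell,\zeta).
\]
The function $W$ does not involve $\phi$. It is holomorphic for $\|\ell-\mu_\theta\|,|\zeta|<c$, where
\begin{equation}\label{eq:W}
W=\zeta\cdot(\hat\eta(\ell)-\theta)+O(|\zeta|^2)=O(|\zeta|).
\end{equation}
By Lemma~\ref{lem:coef}(i), $b$ is $r$-controlled for $|\theta-\theta_0|,\|\ell-\mu_\theta\|,|\zeta|<cr$.

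On a small ball of $\cH^*$, the map $t\mapsto d_\ell W(\mu^t,\zeta)$ has size and Lipschitz constant $O(|\zeta|)$. It therefore has a fixed point $t(\theta,\zeta)=O(|\zeta|)$, holomorphic in $(\theta,\zeta)$. For this $t$ we have $\mu^t-\mu_\theta=O(|\zeta|)$. Put
\[
\widetilde W(\ell)=W(\ell,\zeta)-W(\mu^t,\zeta)-t(\ell-\mu^t),\qquad S=W(\mu^t,\zeta)+\psi(t)-t(\mu^t).
\]
Then $|\widetilde W(\ell)|\le C|\zeta|\,\|\ell-\mu^t\|^2$. Also $S=O(|\zeta|^2)$, by~\eqref{eq:W} and because $\psi(t)-t(\mu^t)=O(\|t\|^2)$. Identity~\eqref{eq:tilt} gives
\[
\sE_\theta[e^{W/\eps}b]=e^{S/\eps}\,\sE^t[e^{\widetilde W/\eps}b].
\]

Since $\widetilde W^m$ vanishes to order $2m$ at $\mu^t$, we have $\sE^t_l[\widetilde W^mb_j]=0$ for $l<m$. So the last factor is $\sum_k\eps^ka^{(k)}$, with
\[
a^{(k)}=\sum_{i+j=k}\ \sum_{m\ge0}\frac1{m!}\sE^t_{i+m}\big[\widetilde W^mb_j\big].
\]
The $m$th term is $O(|\zeta|^m)$, so after setting $\zeta=\eps\xi$ this rearrangement involves finitely many terms at each order. By Lemma~\ref{lem:coef}(ii) on a ball of radius $cr$ about $\mu^t$, the $m$th term is at most
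\[
\frac{(i+m)!}{m!}\Big(\frac C{r^2}\Big)^{i+m}(C|\zeta|r^2)^m\sup|b_j|\le i!\Big(\frac{2C}{r^2}\Big)^i(2C^2|\zeta|)^m\sup|b_j|.
\]
For small $c$ the sum over $m$ converges uniformly, and $a$ is $r$-controlled.
\end{proof}

\subsection{Inversion}

Let $\rho=cr$. Substitute $\theta=\theta_0+\rho z$, and replace $\zeta$ by $\rho\zeta$, $\eps$ by $\rho^2\eps$, and $S$ by $\rho^{-2}S(\theta_0+\rho z,\rho\zeta)$. Lemma~\ref{lem:symbol} then holds for $|z|,|\zeta|<1$, with $|S|\le C|\zeta|^2$ and $|a^{(k)}|\le C^{k+1}k!$. It suffices to prove in these variables that
\begin{equation}\label{eq:goal}
\big|[\eps^k]K^{-1}u(0)\big|\le(Ck)^k\sup_{|z|<1}|u|\qquad(k\ge1),
\end{equation}
because undoing the substitution multiplies this coefficient by $\rho^{-2k}$.

Expand $e^{S/\eps}a=\sum_\alpha\sigma_\alpha(z,\eps)\zeta^\alpha$ and $e^{-S/\eps}=\sum_\alpha\check\sigma_\alpha(z,\eps)\zeta^\alpha$. These coefficients have poles in $\eps$ of order at most $|\alpha|/2$. By Lemma~\ref{lem:symbol}, $K=\sum_\alpha\sigma_\alpha(\eps\partial)^\alpha$. Define
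\[
\check Ku=\sum_\alpha(\eps\partial)^\alpha(\check\sigma_\alpha u).
\]
This too is a formal series of differential operators that starts with the identity. With the notation $\sJ[b]=\exp(\eps\,\partial_y\cdot\partial_\zeta)\,b|_{y=\zeta=0}$, we have $\sJ[\zeta^\alpha u(z+y)]=(\eps\partial)^\alpha u(z)$. Hence
\begin{align}
\check Ku(z)&=\sJ\big[e^{-S(z+y,\zeta)/\eps}u(z+y)\big],\label{eq:Kcheck}\\
K\check Ku(z)&=\sJ\big[e^{(S(z,\zeta)-S(z+y,\zeta))/\eps}a(z,\zeta)u(z+y)\big].\label{eq:KK}
\end{align}
The coefficient of $\eps^k$ in~\eqref{eq:Kcheck} is
\[
\sum_{m\le k}\frac{(\partial_y\cdot\partial_\zeta)^{k+m}\big((-S)^mu\big)}{m!\,(k+m)!}\bigg|_{y=\zeta=0},
\]
where $m\le k$ because $S^m=O(|\zeta|^{2m})$. As in Lemma~\ref{lem:coef}(i), Cauchy's inequality gives
\begin{equation}\label{eq:checkbound}
\big|[\eps^k]\check Ku(0)\big|\le C^{k+1}k!\sup_{|z|<1/8}|u|.
\end{equation}

The difference $S(z,\zeta)-S(z+y,\zeta)$ vanishes to third order at $(y,\zeta)=0$. So, apart from the constant determinant factor, \eqref{eq:KK} is the series~\eqref{eq:L} in the $2n$ variables $(y,\zeta)$ for the function
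\[
-y\cdot\zeta+S(z,\zeta)-S(z+y,\zeta)=-y\cdot\zeta',\qquad\zeta'=\zeta+\int_0^1\partial_zS(z+\tau y,\zeta)\,d\tau.
\]
We have $\zeta'=\zeta+O(|\zeta|^2)$. The change of variables $(y,\zeta)\mapsto(y,\zeta')$ is therefore tangent to the identity at $0$, and it has a bounded holomorphic inverse for $|z|,|y|<1/4$ and $|\zeta'|<c$. The invariance of~\eqref{eq:L} removes the exponential:
\[
K\check Ku(z)=\sum_\alpha\frac{\eps^{|\alpha|}}{\alpha!}\partial_y^\alpha\partial_{\zeta'}^\alpha\Big[a(z,\zeta)\det\frac{\partial\zeta}{\partial\zeta'}\,u(z+y)\Big]_{y=\zeta'=0}=u(z)+\sum_{k\ge1}\eps^kB_ku(z).
\]
The operator $B_k$ has order at most $k$, rather than $2k$. Apply Cauchy's inequality with a fixed radius in $\zeta'$ and radius $\delta$ in $y$. The term of $B_k$ that contains $a^{(j)}$, where $j+|\alpha|=k$, is at most $C^{k+1}j!\,\alpha!\,\delta^{-|\alpha|}\sup|u|$. So
\[
\sup_{|z|<t-\delta}|B_ku|\le(Ck/\delta)^k\sup_{|z|<t}|u|\qquad(0<\delta<t\le1/4).
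\]

The coefficient of $\eps^k$ in $(K\check K)^{-1}$ is a signed sum of $2^{k-1}$ products $B_{k_1}\cdots B_{k_m}$ with $\sum k_i=k$. Use $\delta=k_i/(8k)$ for the $i$th factor. Each product then has norm at most $(8Ck)^k$ from the ball of radius $1/4$ to the ball of radius $1/8$. Finally, $K^{-1}=\check K(K\check K)^{-1}$, and combining this bound with~\eqref{eq:checkbound} gives~\eqref{eq:goal}. \qed

\end{document}
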